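\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \bf Bounded-Time Nonblocking Supervisory Control of Tick-Coordinated Fleets: Deciding Whether Any Fleet Size Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounded-time nonblockingness was recently proposed for timed discrete-event systems. It asks that every task be completed again and again, each time within a given number of $ticks$. When one vehicle cannot meet these deadlines, the natural remedy is to add vehicles. Existing synthesis methods, however, test one fleet size at a time and cannot discover that no size will do. We solve this problem for identical vehicles that have individual safety specifications, share only the clock, and exchange information once per $tick$. We characterize the existence of a sufficient fleet by three inference rules on sets of states of a single vehicle, and prove that deciding it is PSPACE-complete. If some fleet suffices, then so does one of singly exponential size, and a vehicle model with $O(k^2\log k)$ states can require $2^k$ copies. The problem becomes undecidable when pairwise exclusion constraints between vehicles are allowed.
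\end{abstract}

\section{Introduction}

Supervisory control theory \cite{RW,WC,BW} represents the completion of a task by marker states, and a nonblocking supervisor keeps these states reachable. Zhang et al.\ strengthened this requirement by bounding the number of steps to completion \cite{QN} and, for timed discrete-event systems (TDES), the number of $ticks$ \cite{BTN}. Their running example is a vehicle that must keep returning to service areas on time. For a given plant, their algorithm finds the maximally permissive \emph{bounded-time nonblocking} supervisor or reports that there is none.

A designer who receives the negative answer will ask whether more vehicles would help, and how many. The algorithm of \cite{BTN} can be run on two copies of the vehicle, then on three, and so on, but this search has no stopping rule. The difficulty comes from uncontrollable events. They can detain vehicles, use up reserves one at a time, and eventually send the whole fleet away at once. There are vehicles for which every finite horizon can be covered by a large enough fleet, while no fleet lasts forever.

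In this paper we decide the question for all fleet sizes at once. The vehicle is an arbitrary TDES with its own safety specification, and a task counts as completed when any vehicle completes it. Each vehicle reacts immediately to its own events and learns about the others at the next $tick$. We call such supervision \emph{tick-coordinated}. It does not presuppose communication in zero time, a concern that also underlies sampled-data supervisory control \cite{SD}.

Earlier work addresses neighboring questions. Scalable supervisors \cite{LCL} are independent of the number of agents, but do not enforce deadlines. Routing with revisit deadlines \cite{HO,ASS} has no uncontrollable events. Coverage games \cite{KS} have an adversary and several agents, but no deadlines.

The closest problem is population control \cite{BDGGG}, where one player tries to gather arbitrarily many tokens in a target and an opponent moves them individually. It is EXPTIME-complete, with doubly exponential cut-offs; see \cite{CFO,GMT} for random populations and \cite{HK} for the related notion of explorability. In those problems the gathering player must apply the same action to all tokens. Here that player is the plant, which treats each vehicle separately, so those results do not apply. Our use of periodic sequences of predecessor sets, and of one-letter alternating automata for hardness, follows work on synchronizing objectives \cite{DMS,Doyen}. That work concerns probability distributions rather than finitely many agents that observe each other.

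For tick-coordinated fleets we obtain the following results.
\begin{itemize}
\item First, we give a necessary and sufficient condition for some fleet to meet all deadlines. It refers to one vehicle only. The resulting supervisor uses periodic timetables, swaps of duties between pairs of vehicles, and a bounded stock of emergency replacements.
\item Second, we show that the existence of a sufficient fleet is PSPACE-complete.
\item Third, we bound the least sufficient fleet by a single exponential, and give vehicles with $O(k^2\log k)$ states that need $2^k$ copies.
\item Fourth, we show that the problem is undecidable if the specification may forbid two vehicles from occupying given pairs of states.
\end{itemize}

Section II recalls the framework and gives an example. Section III formulates the problem, states the main theorem and reduces the problem to a game. Section IV solves the game. Section V gives the algorithm and the lower bounds, and Section VI concludes.

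\section{Preliminaries and Motivating Example}

\subsection{Bounded-Time Nonblocking Supervisory Control of TDES}

A TDES \cite{BW,WC} is a finite $tick$-automaton ${\bf G}=(Q,\Sigma,\delta,q_0,Q_m)$ with $\Sigma=\Sigma_{act}\,\dot\cup\,\{tick\}$. It is obtained from a graph of activities by giving each event a lower and an upper time bound. Some events of $\Sigma_{act}$ are prohibitible, and the remaining ones form the uncontrollable set $\Sigma_{uc}$. Some events are also forcible. We use only two standard properties of these models:
\begin{itemize}
\item[(A1)] every cycle of ${\bf G}$ contains a $tick$;
\item[(A2)] at every state, $tick$ or an uncontrollable event is eligible.
\end{itemize}

A control pattern $\gamma\subseteq\Sigma$ is \emph{admissible} at $q$ if $\gamma\supseteq\Sigma_{uc}$ and $\gamma$ contains either $tick$ or a forcible event eligible at $q$. A supervisor assigns to every string a pattern admissible at the state reached. In the closed loop, any eligible event in that pattern may occur next. By (A2), every closed-loop string extends to an infinite one, called a \emph{run}. By (A1), every run has infinitely many $ticks$.

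Tasks are given by a cover $\{Q_{m,i}\mid i\in\mathcal I\}$ of $Q_m$ and positive integers $N_i$. Following \cite{BTN}, a supervisor is \emph{bounded-time nonblocking} if, for every $i$ and every closed-loop string, some closed-loop continuation leads to $Q_{m,i}$, and every continuation leading there for the first time has at most $N_i$ $ticks$. (We mark every closed-loop string that ends in $Q_m$; marking fewer cannot help.) Since every string extends to a run, this is equivalent to the following condition for every $i$:
\begin{equation}\label{eq:run}
\text{from every point of every run, $Q_{m,i}$ is reached within $N_i$ $ticks$.}
\end{equation}

Safety is specified by a set $Q_f\subseteq Q$ of forbidden states. Any prefix-closed regular specification takes this form after a product with its recognizer.

\subsection{Motivating Example}

\begin{example}\label{ex:1}
A vehicle starts in a garage, which it never re-enters. The task is to be in service. The events are as follows, where ``controllable'' means prohibitible and forcible.
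\begin{center}
\begin{tabular}{|l|l|c|}\hline
move & type & time bounds\\ \hline
garage $\to$ depot, garage $\to$ service & controllable & $(0,\infty)$\\
depot $\to$ outbound & controllable & $(0,\infty)$\\
outbound $\to$ service & uncontrollable & $(3,3)$\\
service $\to$ inbound (release by a customer) & uncontrollable & $(1,\infty)$\\
inbound $\to$ depot & uncontrollable & $(3,3)$\\ \hline
\end{tabular}
\end{center}
One vehicle can guarantee the deadline $N=6$ and nothing better. Two vehicles guarantee $N=4$. One is in service while the other waits at the depot. At the $tick$ following a release, the waiting vehicle sets out, and the two exchange roles.

For $N=3$, any finite horizon can be covered by sending vehicles from the garage one after another. Yet no fleet whose vehicles communicate once per $tick$ succeeds forever. The customers keep every vehicle that arrives until all traffic has ceased, and then release them together. A replacement from the depot comes too late, so a vehicle must be taken from the garage. The customers repeat this until the garage is empty. \hfill$\diamond$\end{example}

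A general test must therefore tell reserves that are replenished from reserves that are merely large.

\section{Fleet Sizing Problem Formulation}

The \emph{fleet} ${\bf G}^r$ consists of $r$ copies of ${\bf G}$ that share only the event $tick$. It satisfies (A1) and (A2). A fleet state completes task $i$ if at least one component lies in $Q_{m,i}$.

A \emph{plan} at $q\in Q$ assigns to each $tick$-free string $s$ defined at $q$ a pattern admissible at $\delta(q,s)$. An \emph{execution} of the plan is a string $s\,tick$, with $s$ $tick$-free, that is defined at $q$ and obeys the plan. By (A1) and (A2), every $tick$-free string obeying the plan extends to an execution.

\begin{defn}
A \emph{tick-coordinated supervisor} of ${\bf G}^r$ assigns a plan to each vehicle, initially and after each $tick$, as a function of the entire fleet string so far. An event of a vehicle is permitted when its plan permits it, and $tick$ is permitted when all plans permit it.
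\end{defn}

The resulting patterns are admissible for ${\bf G}^r$. Up to the next $tick$, the fleet performs an interleaving of one execution of each plan, and every combination of executions can occur.

We can now formulate the \emph{Fleet Sizing Problem} (FSP):

{\it Given ${\bf G}$ as an explicit $tick$-automaton satisfying (A1) and (A2), a set $Q_f$, and tasks $\{(Q_{m,i},N_i)\mid i\in\mathcal I\}$ with the $N_i$ in binary, decide whether, for some $r\geq1$, there is a tick-coordinated supervisor of ${\bf G}^r$ with the following properties.
\begin{itemize}
\item {\bf Safety.} No vehicle ever enters $Q_f$.
\item {\bf Bounded-time nonblockingness.} The fleet satisfies (\ref{eq:run}) for every task.
\end{itemize}}

Our main result is the following.

\begin{thm}\label{thm:main}
(i) The FSP is PSPACE-complete. It is PSPACE-hard already for one task with deadline~$1$.

(ii) Every solvable instance is solvable with $\sum_{i\in\mathcal I}2^{O(n_i\log n_i)}$ vehicles, where $n_i=|Q|(\min\{N_i,|Q|\}+2)$. The least sufficient fleet size is computable.

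(iii) For every $k\geq2$ there is a solvable instance with $O(k^2\log k)$ states and one task with deadline~$1$ that needs at least $2^k$ vehicles.
\end{thm}

The proof is completed in Section V. We begin by reducing to one task with a small deadline.

\begin{pro}\label{pro:one}
An instance is solvable if and only if, for every $i$, the instance with the single task $(Q_{m,i},\min\{N_i,|Q|\})$ is solvable. If these are solvable with $r_i$ vehicles, then $\sum_i r_i$ vehicles suffice.
\end{pro}

{\it Proof:} For sufficiency, run the fleets side by side.

For necessity, only the case $N_i>|Q|$ needs an argument. Consider the game on one vehicle in which the supervisor picks patterns, the plant picks events, and the supervisor must avoid $Q_f$ and visit $Q_{m,i}$ infinitely often. This is a finite B\"uchi game, so one player has a memoryless winning strategy \cite{GTW}. If the plant had one, it could use it on each vehicle separately and defeat every fleet. So the supervisor has one. Every cycle of the resulting closed loop meets $Q_{m,i}$, so one vehicle meets the deadline $|Q|$. \hfill$\blacksquare$

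Now fix one task $(Q_{m,i},N)$. Give each vehicle an \emph{age} in $\{0,\dots,N+1\}$, initially $0$. A transition whose source is in $Q_{m,i}$ resets the age to $0$. Any other $tick$ increases it by one, up to the cap $N+1$. The remaining transitions preserve it. A \emph{position} is a pair of a state and an age, and $x_0=(q_0,0)$.

For a set $S$ of positions, let $\Phi(S)$ be the set of positions with a plan all of whose executions avoid $Q_f$ and end in $S$. The map $\Phi$ is monotone and $\Phi(\emptyset)=\emptyset$. For $N\le|Q|$ it is computable in polynomial time, by backward induction along the acyclic $tick$-free transitions. Let $X$ be its greatest fixed point. From now on we apply $\Phi$ only to subsets of $X$, and we put
\[
n=|X|,\qquad T=\{(q,a)\in X\mid a\le N\}.
\]

If $x_0\in X$, the \emph{dispatch game} starts with $r$ vehicles at $x_0$. At each time $t=0,1,\dots$, the dispatcher gives every vehicle an \emph{order}, that is, a set $S\subseteq X$ such that the vehicle lies in $\Phi(S)$. The plant sees all orders and moves every vehicle to an element of its order. The dispatcher wins if at every time some vehicle lies in $T$.

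\begin{pro}\label{pro:game}
The one-task instance is solvable with $r$ vehicles if and only if $x_0\in X$ and the dispatcher wins with $r$ vehicles.
\end{pro}

{\it Proof:} Condition (\ref{eq:run}) fails exactly when there are $N+1$ successive $ticks$ such that no vehicle is in $Q_{m,i}$ from just before the first until just before the last. This means that after some $tick$ all ages equal $N+1$. Hence a winning dispatcher yields a solution, by implementing each order with a plan.

Conversely, take a solution. The set $X'$ of positions that occur initially or just after a $tick$ satisfies $X'\subseteq\Phi(X')$, so $X'\subseteq X$. The dispatcher maintains a closed-loop string consistent with the play, and orders each vehicle into the set of endpoints of the executions of its plan. Every reply of the plant is realized by some combination of executions, so the dispatcher wins. \hfill$\blacksquare$

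\section{Sustainable Triples and Solvability of the Dispatch Game}

This section uses only that $\Phi$ is a monotone map on the subsets of $X$ that fixes $\emptyset$ and $X$. We write $\Phi S$ for $\Phi(S)$. If a vehicle lies outside $\Phi S$, its order is not contained in $S$, so the plant can move it outside $S$. Thus a vehicle can be driven into $S$ in exactly $t$ rounds if and only if it lies in $\Phi^tS$.

Call $Y\subseteq X$ \emph{periodic} if $\Phi^pY=Y$ for some $p\geq1$, and let $\mathcal P$ be the family of periodic sets. For every $S$, the set $\Phi^tS$ is periodic once $t\geq2^n-1$. Fix a common multiple $\ell$ of all the periods. On $\mathcal P$, the map $\Phi$ has the monotone inverse $\Phi^{\ell-1}$. It is therefore an order automorphism of $(\mathcal P,\subseteq)$, and $\Phi^tY$ is defined for all $t\in\mathbb Z$ and $Y\in\mathcal P$.

A \emph{triple} $(Z,A,Z')$ consists of sets $Z\subseteq A\subseteq Z'$ with $Z,Z'\in\mathcal P$.

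\begin{defn}
The \emph{sustainable} triples are those derivable by the following rules.
\begin{itemize}
\item[(S0)] Every triple $(Z,Z',Z')$ is sustainable.
\item[(S1)] If $(\Phi Z,\Phi A,\Phi Z')$ is sustainable, so is the triple $(Z,A,Z')$.
\item[(S2)] Let $Y\in\mathcal P$ with $Z\subseteq Y\subseteq Z'$. If $(Z,A\cap Y,Y)$ and $(Y,A\cup Y,Z')$ are sustainable, so is the triple $(Z,A,Z')$.
\end{itemize}
\end{defn}

Informally, a periodic set is a pool in which a vehicle can be kept indefinitely. In (S2), $Y$ is a reserve pool within $Z'$. A vehicle outside the reserve either reaches $A$ or falls into the reserve. In the second case it replaces the reserve vehicle that takes over its duty.

There are at most $4^n$ triples. Hence every sustainable triple has a derivation of height less than $4^n$, where (S0) has height $0$.

\begin{thm}\label{thm:char}
Let $A_j=\Phi^jT$. The dispatcher wins with some finite number of vehicles if and only if, for every $j\geq0$,
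\begin{itemize}
\item[(a)] $x_0\in A_j$, and
\item[(b)] there is $W\in\mathcal P$ such that $(\emptyset,\Phi(A_j\cap W),\Phi W)$ is sustainable and $x_0\in\Phi^tW$ for all $t$.
\end{itemize}
In that case $2^n(c+1)^2$ vehicles suffice, where $c=n(4^n+(n+1)^n)$.
\end{thm}

Condition (a) says that every finite horizon can be covered. Condition (b) is what must be added for one fleet to last forever.

\begin{example}[Continuing Example~\ref{ex:1}]
Let $N=4$. Condition (a) holds because of the garage. The set $Y$ of garage, depot and inbound positions satisfies $\Phi Y=Y$. The set $A_4$ contains all service and outbound positions, so $A_4\cup Y=X$. For $j\geq4$, the set $A_j\cap Y$ contains the depot positions, so iterating $\Phi$ on it eventually gives $Y$. By (S0) and (S1), $(\emptyset,A_4\cap Y,Y)$ is sustainable, and (b) holds with $W=Y$ for $j\geq4$. By (S2), $(\emptyset,A_4,X)$ is sustainable. Then (S1) gives (b) with $W=X$ for $j\le3$. \hfill$\diamond$
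\end{example}

\subsection{Sufficiency: Construction of the Fleet}

Vehicles \emph{fill} a list of sets if distinct vehicles can be assigned to the entries, each lying in its entry. The basic operation is a swap of duties:
\begin{equation}\label{eq:swap}
\text{two vehicles that fill } C\cap Y,\ C\cup Y \text{ also fill } C,\ Y.
\end{equation}
Indeed, the second vehicle lies in $C$ or in $Y$, and the first can take the other entry.

\begin{pro}\label{pro:chain}
Let $(Z,A,Z')$, with $Z\neq Z'$, have a derivation of height at most $k$. Then there are periodic sets $Z=Y_0\subsetneq\dots\subsetneq Y_m=Z'$ with the following property. For each $0\le g<m$, vehicles filling $\Phi^kY_{g+1},\dots,\Phi^kY_m$ can be driven in exactly $k$ rounds to fill
\[
Y_{g+1},\dots,Y_{m-1},\ A\cup Y_g .
\]
\end{pro}

{\it Proof:} We use induction on the derivation. For (S0), take $m=1$.

For (S1), write the chain of the premise as $\Phi Y_0,\dots,\Phi Y_m$ with $Y_h\in\mathcal P$. In $k-1$ rounds the vehicles can be made to fill $\Phi Y_{g+1},\dots,\Phi Y_{m-1},\ \Phi A\cup\Phi Y_g$. The last set is contained in $\Phi(A\cup Y_g)$, so one more round suffices.

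For (S2), we may assume $Z\ne Y\ne Z'$, since otherwise one premise is the conclusion. Concatenate the two chains, and let $Y=Y_s$. If $g\geq s$, the claim follows from the second premise. If $g<s$, run the strategies of both premises on disjoint groups of vehicles. After $k$ rounds these fill
\[
Y_{g+1},\dots,Y_{s-1},\ (A\cap Y)\cup Y_g
\quad\text{and}\quad
Y_{s+1},\dots,Y_{m-1},\ A\cup Y .
\]
With $C=A\cup Y_g$, the two final entries are $C\cap Y$ and $C\cup Y$. Now apply (\ref{eq:swap}). \hfill$\blacksquare$

A \emph{crew for $A$} is a group of at most $c$ vehicles starting at $x_0$, together with a strategy for them that \emph{misses} at most $c$ times in every play. A miss is a time at which no member receives an order contained in $A$. The dispatcher thus knows of a miss before the plant moves.

\begin{pro}\label{pro:crew}
If (b) holds for $j$, there is a crew for $A_j$.
\end{pro}

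{\it Proof:} Put $A=\Phi(A_j\cap W)$, and note that $x_0\in\Phi W$. Apply Proposition~\ref{pro:chain} with $k=4^n-1$ to get $\emptyset=Y_0\subsetneq\dots\subsetneq Y_m=\Phi W$, where $m\le n$. There are $(m+1)^n$ nested $m$-tuples of subsets of $X$, so $(Y_1,\dots,Y_m)$ has period at most $(n+1)^n$ under $\Phi$. Let $P$ be the least multiple of that period exceeding $k$. Then $nP\le c$.

For each $\rho\in\{0,\dots,P-1\}$ we use a \emph{squad} of $m$ vehicles, with checkpoints at the times $\rho,\rho+P,\rho+2P,\dots$. At each checkpoint the squad has an index $g<m$. Then $m-g$ members fill $Y_{g+1},\dots,Y_m$, and the other $g$ are spares lying in $Y_m$. Since $x_0\in\Phi^\rho Y_m$, all members can be in $Y_m$ at the first checkpoint, where $g=m-1$.

Between checkpoints the spares are driven back to $Y_m$. The member assigned to $Y_h=\Phi^PY_h$ is ordered successively into $\Phi^{P-1}Y_h,\dots,\Phi^kY_h$, after which Proposition~\ref{pro:chain} is applied. At the next checkpoint, $Y_{g+1},\dots,Y_{m-1}$ are filled and one further member $v$ lies in $A\cup Y_g$.
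\begin{itemize}
\item If $v$ lies in $A$, assign it to $Y_m\supseteq A$ and keep $g$. Its next order would be $\Phi^{P-1}Y_m=W$. Give it the smaller order $A_j\cap W$ instead, which is legal because it lies in $A$. This time is not a miss.
\item Otherwise $v$ lies in $Y_g$, so $g\geq1$. Assign $v$ to $Y_g$ and a spare to $Y_m$, and decrease $g$ by one.
\end{itemize}
The second case occurs at most $m-1$ times. Counting the first one, at most $m$ checkpoints of each squad are misses. Every time is a checkpoint of some squad, so the $mP\le c$ vehicles miss at most $c$ times. \hfill$\blacksquare$

It remains to repair the misses. We repair a miss for $A_j$ with a vehicle taken from a crew for $A_{j+1}$.

{\it Proof of Theorem~\ref{thm:char} (if).} Let $J=2^n-1$. Then $A_J$ is periodic, with some period $p\le2^n\le c$. There is a crew for $A_J$ that never misses: for $\rho=1,\dots,p$, keep vehicle $\rho$ in $\Phi^{\rho-t}A_J$ at time $t$. This is possible by (a).

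Take $c+1$ such crews at level $J$. At each level $j<J$, take $c+1$ crews for $A_j$ from Proposition~\ref{pro:crew}. Add $J+1$ extra vehicles. The total is at most $2^n(c+1)^2$. Each crew follows its own strategy until it is dissolved. A vehicle with no other instruction receives the order $X$.

We maintain distinct vehicles $v_0,\dots,v_J$ such that $v_j$ lies in $A_j$ and belongs to no undissolved crew of a level other than $j$. Initially these are the extra vehicles, by (a). In each round we treat the levels $j=0,\dots,J$ in increasing order.
\begin{itemize}
\item If an undissolved crew of level $j$ gives a member an order contained in $A_j$, that member will be the next $v_j$.
\item Otherwise there is an \emph{emergency} at level $j$. The current $v_{j+1}$ lies in $\Phi A_j$. It is ordered into $A_j$ and will be the next $v_j$. Its crew, if it has one, is dissolved.
\end{itemize}
Crews of level $j$ are dissolved only while level $j-1$ is treated. So the orders do not conflict, and the chosen vehicles are distinct and have the required properties.

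We must check that no emergency occurs at level $J$. We claim that at most $c$ crews of any level are dissolved. None is dissolved at level $0$. If the claim holds at level $j$, then up to any given time some crew of level $j$ has remained intact. Every emergency at level $j$ so far was a miss of that crew, so there were at most $c$ of them. This proves the claim at level $j+1$.

In particular, a crew of level $J$ is always intact, and it never misses. Hence $v_0$ always exists and lies in $A_0=T$. \hfill$\blacksquare$

\subsection{Necessity: Exhaustion of the Reserves}

Call a triple $(Z,A,Z')$ \emph{barren} if there is no $Y\in\mathcal P$ with $Z\subsetneq Y\subseteq Z'$ such that $(Z,A\cap Y,Y)$ is sustainable.

\begin{pro}\label{pro:peel}
For every triple $(Z,A,Z')$ there are periodic sets $Z\subseteq Y_0\subsetneq\dots\subsetneq Y_m=Z'$, with $m\geq0$, such that $(\Phi Z,\Phi(A\cap Y_0),\Phi Y_0)$ is sustainable and the triples
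\begin{equation}\label{eq:child}
\big(\Phi Y_{h-1},\ \Phi(A\cap Y_h)\cup\Phi Y_{h-1},\ \Phi Y_h\big),\qquad 1\le h\le m,
\end{equation}
are barren. If $(Z,A,Z')$ is itself barren, then $Y_0=Z$.
\end{pro}

{\it Proof:} We build the chain downwards from $Z'$. Let $U$ be the current member and $B=\Phi(A\cap U)$. Choose a maximal $U'\in\mathcal P$ with $Z\subseteq U'\subseteq U$ such that $(\Phi Z,B\cap\Phi U',\Phi U')$ is sustainable. One exists, because $Z$ qualifies by (S0). If $U'=U$, stop with $Y_0=U$.

Otherwise $U'$ is the next member. Suppose that $(\Phi U',B\cup\Phi U',\Phi U)$ were not barren. Then $(\Phi U',(B\cap\Phi U'')\cup\Phi U',\Phi U'')$ would be sustainable for some periodic $U''$ with $U'\subsetneq U''\subseteq U$. By (S2), $(\Phi Z,B\cap\Phi U'',\Phi U'')$ would be sustainable, contradicting maximality.

Finally, $(Z,A\cap Y_0,Y_0)$ is sustainable by (S1). This gives the last assertion. \hfill$\blacksquare$

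Fix one such chain for every triple, and call the triples (\ref{eq:child}) its \emph{children}.

{\it Proof of Theorem~\ref{thm:char} (only if).} Suppose that the dispatcher wins with $r$ vehicles, and fix $j$. If all vehicles were ever outside $A_j$, the plant could have them all outside $T$ after $j$ more rounds. In particular, (a) holds.

Let $W$ be the set $Y_0$ in the chain of $(\emptyset,A_j,X)$. Then $(\emptyset,\Phi(A_j\cap W),\Phi W)$ is sustainable. Assume that $x_0\notin\Phi^{t_0}W$ for some $t_0$; in particular, $W\neq X$. We show that the plant can bring all vehicles outside $A_j$. This contradiction proves (b).

{\bf Stages.} Let $\mathcal L_0=\{(\emptyset,A_j,X)\}$, and let $\mathcal L_{k+1}$ consist of all children of the triples in $\mathcal L_k$. Call a position \emph{$k$-exposed} if it lies in $Z'\setminus B$ for some $(Z,B,Z')\in\mathcal L_k$. Thus $0$-exposed means outside $A_j$.

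For $k\geq1$, Proposition~\ref{pro:peel} shows that the triples of $\mathcal L_k$ are barren, and that their pairs $(Z,Z')$ are the consecutive pairs of a strict chain from $\Phi^kW$ to $X$. Let $\mathcal C_k$ be the image of this chain under $\Phi^{-k}$. Then $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ are chains from $W$ to $X$.

These chains have at most $n+1$ members, so they stabilize. From then on, each triple $(Z,B,Z')$ has the single child $(\Phi Z,\Phi B,\Phi Z')$. Hence there is $K\geq1$ such that all middle sets $B$ in $\mathcal L_K$ are periodic. For such a triple, $(Z,B,B)$ is sustainable by (S0), so barrenness forces $B=Z$. Therefore
\begin{equation}\label{eq:K}
\text{every position outside $\Phi^KW$ is $K$-exposed.}
\end{equation}

{\bf Ranks.} For $k\geq1$, the \emph{$k$-rank} of a vehicle at position $x$ at time $t$ is the number of $Y\in\mathcal C_k$ with $x\in\Phi^{t_0-t}Y$. These $Y$ form a final segment of the chain. So a move that does not raise the $(k+1)$-rank does not raise the $k$-rank.

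Call a vehicle \emph{confined} at time $t$ if it lies outside $\Phi^{t_0-t}W$. All vehicles are confined at time $0$, and a move that does not raise the $k$-rank preserves confinement. The plant always has such a move for a confined vehicle. It takes the largest $Y\in\mathcal C_k$ with $x\notin\Phi^{t_0-t}Y$, and moves the vehicle outside $\Phi^{t_0-t-1}Y$.

{\bf Claim.} {\it Let $0\le k\le K$. From any time at which all vehicles are confined, the plant can force a time $t\equiv t_0-k\pmod\ell$ at which all are $k$-exposed. If $k\geq1$, it can do so without raising any $k$-rank.}

{\bf Base case ($k=K$).} The plant avoids raising $K$-ranks and waits for such a time. Then (\ref{eq:K}) applies.

{\bf Inductive case (from $k+1$ to $k$).} The plant first uses the claim for $k+1$ to reach a time $t\equiv t_0-k-1$ at which all vehicles are $(k+1)$-exposed. Consider one vehicle, with position $x$ and order $S$. There are a triple $(Z,B,Z')\in\mathcal L_k$ and a member $Y_h$ of its chain, with $h\geq1$, such that
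\[
x\in\Phi Y_h,\qquad x\notin\Phi Y_{h-1},\qquad x\notin\Phi(B\cap Y_h).
\]
The last condition gives $S\not\subseteq B\cap Y_h$. There are two cases.

\emph{Case 1: $S\not\subseteq Y_h$ for some vehicle.} The plant moves that vehicle outside $Y_h$. This lowers its $(k+1)$-rank, because the member $\Phi^{-k}Y_h$ of $\mathcal C_{k+1}$ is counted at time $t$ but not at time $t+1$. The plant moves the other vehicles without raising their $(k+1)$-ranks, and starts over with the claim for $k+1$.

\emph{Case 2: $S\subseteq Y_h$ for every vehicle, each with its own $Y_h$.} Then $S\not\subseteq B$. The plant moves each vehicle into its set $Y_h\setminus B\subseteq Z'\setminus B$, so all are $k$-exposed at time $t+1$. For $k\geq1$, each vehicle passes from $\Phi Z'\setminus\Phi Z$ to $Z'\setminus Z$, so its $k$-rank is unchanged.

Until Case 2 occurs, the sum of the $(k+1)$-ranks never increases, and it decreases at each occurrence of Case 1. The fleet is finite, so Case 2 eventually occurs. This proves the claim, and $k=0$ gives the contradiction. \hfill$\blacksquare$

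\section{Decision Algorithm and Lower Bounds}

\subsection{Deciding the FSP}

Theorem~\ref{thm:char} leads to Algorithm~\ref{alg}, which never builds a fleet.

\begin{algorithm}[!h]
\caption{: Deciding the FSP}\label{alg}
{\bf Input}: ${\bf G}$, $Q_f$ and $\{(Q_{m,i},N_i)\mid i\in\mathcal I\}$.\\
{\bf Output}: ``solvable'' or ``unsolvable''.

Perform Steps 1--3 for every $i\in\mathcal I$, stopping at the first output.

{\bf Step 1.} Form $\Phi$, $X$ and $T$ for the task $(Q_{m,i},\min\{N_i,|Q|\})$. If $x_0\notin X$, output ``unsolvable''.

{\bf Step 2.} If $x_0\notin\Phi^jT$ for some $j<2^n$, output ``unsolvable''.

{\bf Step 3.} For each $j<2^n$, try all $W\subseteq X$ in condition (b). If for some $j$ none qualifies, output ``unsolvable''.

{\bf Step 4.} If all tasks have passed, output ``solvable''.
\end{algorithm}

{\it Proof of Theorem~\ref{thm:main}, upper bounds.} Every set $A_j$ already occurs for some $j<2^n$. So Propositions~\ref{pro:one} and \ref{pro:game} and Theorem~\ref{thm:char} show that the algorithm is correct. They also give the bound in (ii), since $n\le n_i$.

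Periodicity of $W$ and the condition on $x_0$ are tested by iterating $\Phi$ at most $2^n$ times. Sustainability is tested by guessing a derivation depth first, using (S2) only with $Z\neq Y\neq Z'$. Consider the greatest length of a strict chain of periodic sets from $Z$ to $Z'$. It is at most $n$, it is preserved by (S1), and it is smaller in both premises of such a use of (S2). Hence at most $n$ triples are pending at any moment. By Savitch's theorem, the algorithm runs in polynomial space.

For fixed $r$, solvability is a finite safety game on the states and ages of the vehicles, since (A1) leaves finitely many plans at each state. The least fleet size can therefore be found by trying each $r$ up to the bound. \hfill$\blacksquare$

\subsection{Lower Bounds}

We describe instances by \emph{AND/OR graphs} in which every node has a successor. The supervisor chooses the successor at OR nodes, and the plant chooses it at AND nodes. In this subsection, $\Phi S$ consists of the OR nodes with some successor in $S$ and the AND nodes with all successors in $S$. All vehicles start at a node $o$ and traverse one edge per step. At every step, some vehicle must be in a target set $T$.

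Such an instance becomes an FSP instance of linear size as follows. Subdivide every edge by a new AND node. Take the nodes as activities, with a separate event for each edge. Events leaving AND nodes are uncontrollable with bounds $(1,1)$. Events leaving OR nodes are prohibitible and forcible with bounds $(1,\infty)$. Each OR node also has an uncontrollable timeout, with bounds $(2,2)$, to a forbidden activity.

Under a safe supervisor, every vehicle then makes exactly one move between successive $ticks$, and is at an original node at every other $tick$. Mark the states whose activity is in $T$. The deadline $N=1$ now says exactly that $T$ is occupied at every step.

For a prime $p$, the \emph{$p$-cycle} has nodes $(p,b)$, $b\in\mathbb Z_p$, and edges $(p,b)\to(p,b+1)$.

{\it Proof of Theorem~\ref{thm:main}(i), hardness.} Take an AND/OR graph with $h$ nodes and predecessor map $\Phi_0$, a node $a$, and a set $F$ of nodes. It is PSPACE-hard to decide whether $a\in\Phi_0^tF$ for some $t\geq0$. This is nonemptiness of one-letter alternating automata \cite{JS}, with the transition formulas padded to equal depth. If such a $t$ exists, there is one below $2^h$.

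For each node $v$, add an OR node $v'$ and redirect all edges into $v$ to $v'$. The successors of $v'$ are $v$ and, if $v\in F$, a new node $f$. The only successor of $f$ is a new OR node $d$, whose successors are $d$ and $a'$. Add the $p$-cycles for the first $h+3$ primes, whose product is $P\geq2^{h+3}$. The start $o$ is an OR node whose successors are $d$ and all $(p,1)$. Let $T$ consist of $o$, $f$ and all $(p,b)$ with $b\neq0$.

One vehicle per cycle covers all times other than the positive multiples of $P$. If $a\in\Phi_0^tF$ with $t<2^h$, a vehicle at $d$ can be driven to $f$ in exactly $2t+2\le P-1$ steps. By waiting suitably at $d$, one further vehicle covers all the remaining times.

Suppose instead that no such $t$ exists. Induction on $s\geq1$ gives three facts:
\begin{itemize}
\item $d,f\notin\Phi^sT$;
\item $v'\in\Phi^sT$ only if $s=2t+1$ with $v\in\Phi_0^tF$;
\item $v\in\Phi^sT$ only if $s=2t$ with $v\in\Phi_0^tF$.
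\end{itemize}
Also $(p,1)\notin\Phi^{P-1}T$. Hence $o\notin\Phi^PT$, and no fleet can guarantee to cover time $P$. \hfill$\blacksquare$

{\it Proof of Theorem~\ref{thm:main}(iii).} Let $p_1,\dots,p_k$ be the $k$ smallest primes above $4k$. Each is $O(k\log k)$. Let $P$ be their product, and put
\[
M=\Big\{1+\sum_{i\in I}P/p_i\ \Big|\ I\subseteq\{1,\dots,k\}\Big\},\qquad D=\max M .
\]
Then $D\le1+P/4\le P/2$. Modulo $p_i$, an element of $M$ has one of two distinct residues, according to whether $i\in I$. Hence $|M|=2^k$. By the Chinese remainder theorem, an integer having one of these two residues for every $i$ is congruent modulo $P$ to an element of $M$.

The OR nodes $o$ and $d$ both have the successors $d$, $f$ and $g$. The node $f$ leads to a sink with a self-loop. The AND node $g$ leads to the nodes $(p_i,1-D)$ of the $p_i$-cycles. Let $T$ consist of $o$, $f$ and all $(p_i,0)$. The graph has size $O(k^2\log k)$. A vehicle that is at $g$ at time $s$ and enters the $p_i$-cycle lies in $T$ at exactly those later times congruent to $s+D$ modulo $p_i$.

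The instance is solvable. Send one vehicle to $f$ at each time $1,\dots,D$, and one to $g$ at each time $s=1,\dots,P$. The latter covers the times $s+D,s+D+P,\dots$, whichever cycle it enters.

For the lower bound, let $1\le s\le D$. Then $D<s+D\le P$, so $s+D$ is not congruent modulo $P$ to any element of $M$. Hence for some $i$ it is not congruent modulo $p_i$ to any element of $M$. The plant sends every vehicle that is at $g$ at time $s$ into that cycle. Then no time in $M$ is covered from a cycle, so each needs a vehicle at $f$. A vehicle visits $f$ at most once, so $2^k$ vehicles are needed. \hfill$\blacksquare$

Decidability depends on the safety specification being individual, as a standard counter machine simulation shows.

\begin{pro}\label{pro:undec}
The FSP is undecidable if the input may also list pairs of states that two distinct vehicles must never occupy simultaneously.
\end{pro}

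{\it Proof:} Halting of deterministic counter machines started at zero is undecidable \cite{Minsky}. Add a counter that counts steps, and let the machine idle forever once it halts. Its infinite computation is then bounded if and only if the original machine halts. Let $\Delta$ be its set of transitions, each an increment, a decrement, a zero test or an idle step.

We use OR nodes only: $o$, a pool $d$, the elements of $\Delta$, and nodes $in_b,c_b,out_b$ for each counter $b$. Each transition has edges to the transitions leaving its target control state, and $o$ has edges to the initial transitions. The nodes $o$, $d$ and $out_b$ have edges to $d$ and to every $in_{b'}$. The nodes $in_b$ and $c_b$ have edges to $c_b$ and $out_b$.

For $y=in_b$, let $\Delta_y$ be the set of increments of $b$. For $y=out_b$, let it be the set of decrements of $b$. The target sets are $\{o\}\cup\Delta$ and, for each such $y$, $\{o,y\}\cup(\Delta\setminus\Delta_y)$. The forbidden pairs are:
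\begin{itemize}
\item all pairs in $\Delta\times\Delta$;
\item $(y,y)$ and $(y,e)$, for each such $y$ and each $e\in\Delta\setminus\Delta_y$;
\item $(c_b,e)$, for each zero test $e$ of $b$.
\end{itemize}
Since the edges are subdivided, original nodes belonging to different steps are never occupied together. So these pairs constrain each step separately.

At each step after the start, exactly one vehicle is at some $e\in\Delta$. Exactly one vehicle is at $y$ if $e\in\Delta_y$, and none otherwise. Hence the number of vehicles in $\{in_b,c_b\}$ evolves as counter $b$, and zero tests and decrements are possible only when they are legal. The fleet must therefore follow the computation of the machine. Some finite fleet can do so forever if and only if that computation is bounded. \hfill$\blacksquare$

\begin{remark}
A tick-coordinated solution is in particular a supervisor of ${\bf G}^r$. So a positive answer also guarantees that the problem of \cite{BTN} is solvable for the plant ${\bf G}^r$. A negative answer does not exclude supervisors that pass information between vehicles in zero time. In Example~\ref{ex:1}, such a supervisor meets $N=3$ with two vehicles. We do not settle the decidability of that variant. \hfill$\diamond$
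\end{remark}

\section{Conclusion and Future Work}

For identical vehicles with individual safety specifications and coordination once per $tick$, we have characterized when some finite fleet can be made bounded-time nonblocking. The question is PSPACE-complete, and a singly exponential fleet suffices whenever any fleet does. With pairwise exclusion constraints the question is undecidable. Two problems remain open: the variant with zero-time communication, and the exact exponent in the worst-case fleet size.

\end{document}
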